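# A Short Correctness Proof for Two Distributional Learners of Nonlinear Tree Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa and Yoshinaka gave algorithms that learn, from positive data and membership queries, those tree-generating almost linear second-order ACGs that are context-$k$-bounded with the profile-sensitive finite kernel property, or substructure-$k$-bounded with the profile-sensitive finite context property. Under their assumptions ($k$-bounded rules, and fixed bounds on types, rule arity and characterizing sets), we give a short self-contained proof that both algorithms converge correctly and update in polynomial time. It rests on reading a λ-term as a first-order substitution.

## 1 Introduction

A distributional learner cuts each positive example into a *context* and a *substructure*, and asks a membership oracle which contexts can be recombined with which substructures. In the *primal* approach, a nonterminal is named by a few substructures, and rules are tested against the observed contexts. In the *dual* approach, contexts supply the names and substructures supply the tests. The method was developed for context-free grammars [3,17] and has since been carried over to many richer formalisms, of which Yoshinaka [18] gives a uniform account.

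When rules can copy, one example may admit more than polynomially many cuts. Clark and Yoshinaka [5] met this problem, for parallel multiple context-free grammars, by extracting only contexts that copy at most $k$ times. Clark et al. [4] instead identified nonlinear tree grammars for which unrestricted extraction stays polynomial. Kanazawa and Yoshinaka [12] followed the first course for almost linear second-order abstract categorial grammars (ACGs) on trees. They measure copying by a finite invariant, the *profile*. Their main result consists of a primal learner for grammars whose contexts copy boundedly and a dual learner for grammars whose substructures do. In both cases the rules must also copy boundedly, and each nonterminal must be characterized, relative to its profiles, by boundedly many terms.

The route to this result in [12] passes through sixteen lemmas, stated without proof. We know of no other published proof. Seven lemmas concern λ-terms: a term is factored into a pure higher-order *container* and a list of *stored tree contexts*, and this factorization is followed through β-reduction. The other nine treat the two learners separately. The time bound also relies on a parsing result from [11].

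In this paper we prove the result, for the same algorithms and the same classes, by a shorter route. We describe a term by a *table* of first-order terms, and show that normalization amounts to iterating a substitution (Lemma 1). Closure under composition, compositionality of profiles, extraction from examples, and polynomial-time parsing each follow in a few lines. No container has to be constructed or composed. We then present the two learners as one algorithm and analyze them together. The only results we import are textbook facts about normal forms.

The ingredients have precedents. Tables are semantic rules in the sense of attribute grammars [14], and their entries already appear in [12] as a step in the construction of containers. Composing them by feedback is the idea of the geometry of interaction [8]. Connections between linear or almost linear terms and attributed or tree-walking devices are due to Salvati [16], Kanazawa [9], Gallot, Lemay and Salvati [6,7], and Nguyễn and Vanoni [15]. Storing information about a tree in atomic types is the technique of [11]. On the learning side, the replacement argument of Lemma 5 and the final limit argument are standard [17,18], and the view of valid rules as preserving a meaning assigned to nonterminals can be found in [13]. Our contribution is the short typing proof of Lemma 1 and the reduction of the whole development to it.

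## 2 Almost Linear Lambda Terms as Tables

### 2.1 Types, Ports, and Tables

Fix a finite tree signature $\Delta$, whose constants have types $o^r\to o$. All λ-terms are simply typed. *Normal* means η-long and β-normal, and $|X|$ is the normal form of $X$. A *tree* is a closed normal term of type $o$. A *λI-term* is a term without vacuous abstraction. Besides existence and uniqueness of normal forms, we use the fact that the normal form of a λI-term is a λI-term in which the same constants occur [2].

The *ports* of a type are its occurrences of $o$. In $\gamma_1\to\dots\to\gamma_r\to o$, the $\gamma_i$ are the *premises* and the last $o$ is the *target*. The *outputs* of this type are its target and the inputs of its premises. Its *inputs* are the outputs of its premises.

Let $M$ be a closed normal term of type $\alpha$. We match parts of $M$ with parts of $\alpha$, starting with $M$ and $\alpha$ themselves. A subterm matched with $\gamma_1\to\dots\to\gamma_r\to o$, with target $b$, has the form $\lambda y_1\dots y_r.B$. We call $B$ a *body at* the output $b$, and we call the target of $\gamma_i$ the *input of* $y_i$. The arguments of each occurrence of $y_i$ are in turn matched with the premises of $\gamma_i$. Since constants take only arguments of type $o$, every bound variable receives an input.

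The *skeleton* $\overline B$ of a body $B$ is obtained by replacing each maximal subterm $yN_1\dots N_l$ headed by a variable with the input of $y$. It is a first-order term over $\Delta$ whose variables are inputs of $\alpha$.

**Definition 1.** $\mathrm{AL}^\alpha$ is the set of closed normal λI-terms of type $\alpha$ in which bodies at the same output have the same skeleton. The *table* $\sigma_M$ of $M\in\mathrm{AL}^\alpha$ maps each output $b$ to this skeleton, its *entry* at $b$.

Every output does have a body, because every bound variable occurs, with all its arguments. Name each variable $y_a$ after its input $a$. A body at $b$ is then $\sigma_M(b)$ with each $a$ replaced by
$$y_a(\lambda\vec y_1.B_1)\dots(\lambda\vec y_l.B_l),$$
where the $B_i$ are bodies at the targets of the premises of the type of $y_a$. By induction on size, all bodies at $b$ are identical. None of them can therefore lie inside another, so the naming causes no capture, and $M$ is recovered by *unfolding* its table.

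Thus Definition 1 says that variables with the same input always have the same arguments. This is one of the two definitions of $\mathrm{AL}^\alpha$ offered in [12]. The other is by β-expansion. We do not need it, but the Appendix proves that the two agree.

*Example 1.* The term $M=\lambda y^{o\to o}z^o.f(y(gz))(y(gz))$ has ports $(b_1\to a_1)\to a_2\to b_0$. Its table is $b_0\mapsto fa_1a_1$, $b_1\mapsto ga_2$.

### 2.2 Composition of Tables

An *expression* is built from variables and members of $\mathrm{AL}$, its *components*, by application and non-vacuous abstraction. We require that any variable free on both sides of an application have type $o$. Different occurrences of a term count as different components. If $X$ has type $\alpha$ and free variables of types $\alpha_1,\dots,\alpha_r$, its *external ports* are those of $\alpha_1\to\dots\to\alpha_r\to\alpha$.

We give $X$ a finite set of ports, including the external ones, and a map $\sigma_X$ that has exactly one entry for each port other than the external inputs.

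- For a component, $\sigma_X$ is its table.
- For a variable of type $\alpha$, the ports are those of $\alpha\to\alpha$. Each output is sent to its twin in the other copy of $\alpha$.
- For $\lambda x.U$, the ports and entries are those of $U$.
- For $UV$, with $V$ of type $\gamma$, take disjoint copies of the ports and entries of $U$ and $V$. Identify the two copies of $\gamma$, and the two ports of each shared free variable.

In the last case, a port of $\gamma$ is an output on exactly one side, and the port of a shared variable is an input on both. So no port gets two entries. We regard $\sigma_X$ as a simultaneous substitution that fixes the external inputs, and write substitutions on the right.

**Lemma 1.** *Let $X$ be a closed expression of type $\alpha$ with $h$ ports. Then $|X|\in\mathrm{AL}^\alpha$, and its entry at an output $b$ is $b\sigma_X^{\,i}$ for every $i\ge h$.*

*Proof.* Write $\sigma=\sigma_X$. Let $\mathbb U$ be the $\Delta$-algebra of first-order terms over the inputs of $\alpha$, with an extra element $\bot$ that is the value of any operation having $\bot$ among its arguments. For each port $a$, put
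$$\theta(a)=\begin{cases}a\sigma^i&\text{if, for some $i$, all ports in $a\sigma^i$ are inputs of $\alpha$,}\\ \bot&\text{otherwise.}\end{cases}$$
In the first case every $i\ge h$ works and gives the same term. Indeed, if $h$ did not work, there would be a chain from $a$ of $h+1$ ports with entries, each occurring in the entry of the one before. It would repeat a port and so could be continued forever.

Write $t\theta$ for the value of a first-order term $t$ in $\mathbb U$. Since $a\sigma^{i+1}=\sigma(a)\sigma^i$,
$$\theta(a)=\sigma(a)\theta\quad\text{for every port }a.\tag{1}$$

Now take the elements of $\mathbb U$ as atomic types. For each constant $f$ of rank $r$ and all $u_1,\dots,u_r\in\mathbb U$, introduce a copy of $f$ of type $u_1\to\dots\to u_r\to f^{\mathbb U}(u_1,\dots,u_r)$. A *decoration* of a term is a well-typed term of this calculus that turns into it when all atoms are changed to $o$. Let $\gamma^\theta$ be the type $\gamma$ with each port $a$ replaced by $\theta(a)$. For a closed normal term $M$ of type $\gamma$,
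$$M\text{ has a decoration of type }\gamma^\theta\iff\theta(b)=\overline B\theta\text{ for every body $B$ at every output $b$}.\tag{2}$$
To see this, note that $\gamma^\theta$ dictates the types of all bound variables. A subterm of type $o$ headed by a variable with input $a$ must get the type $\theta(a)$. The constants above such subterms then give each body $B$ the type $\overline B\theta$. The only remaining constraint is that a body at $b$ have type $\theta(b)$.

By (1) and (2), each component has a decoration of the type that $\theta$ prescribes. These decorations fit together, since identified ports have the same value, and so do twin ports by (1). Hence $X$ has a decoration of type $\alpha^\theta$, whose normal form is a decoration of $|X|$ of the same type.

By (2) again, every body $B$ of $|X|$ at $b$ satisfies $\theta(b)=\overline B\theta=\overline B$, because $\theta$ fixes the inputs of $\alpha$. So $\theta(b)\ne\bot$, and all these skeletons equal $b\sigma^i$ for $i\ge h$. Finally, $|X|$ is a λI-term because $X$ is. ∎

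*Example 2.* Apply the term of Example 1 to $N=\lambda w.fwe$, whose table is $a_1\mapsto fb_1e$. Three substitution steps take $b_0$ to $f(f(ga_2)e)(f(ga_2)e)$, which is the only entry of $|MN|$.

### 2.3 Profiles

Fix $k\ge1$. The *outline* of a first-order term $t$ is $t$ itself if $t$ is a port. Otherwise it is the list of the distinct ports of $t$ in order of first occurrence, each with its number of occurrences, where numbers above $k$ are replaced by $\infty$.

**Definition 2.** The *profile* $\mathrm{prof}(M)$ of $M\in\mathrm{AL}^\alpha$ consists of $\alpha$ and the outline of the entry at each output. The term and its profile are *$k$-bounded* if no port occurs more than $k$ times in any one entry.

This is the $k$-threshold profile of [12] in other notation. The stored tree contexts there are the entries that are not ports. The container is obtained by replacing such an entry, at $b$, with $z_ba_1\dots a_r$, where $z_b$ is a new variable abstracted at the front and $a_1,\dots,a_r$ are the ports of the entry in order of first occurrence. So the container records exactly our outlines without their numbers, and the profile of [12] adds the numbers.

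All trees have the same profile, which we call $\tau$. We write $\iota$ for the profile of $\lambda y^o.y$, which no other term has.

**Lemma 2.** *Each type has finitely many profiles. Replacing components of a closed expression $X$ by terms with the same profiles does not change $\mathrm{prof}(|X|)$.*

*Proof.* There are finitely many outlines over a finite set of ports. For the second claim, by Lemma 1 it suffices to show that the outline of $t\sigma$ is determined by those of $t$ and the $\sigma(a)$. This is clear if $t$ is a port. Otherwise $t\sigma$ is not a port either. Its list of ports is found by concatenating the lists of the $\sigma(a)$, in the order given by $t$, and deleting repetitions. Its occurrence numbers are sums of products of those of $t$ and the $\sigma(a)$, and identifying all numbers above $k$ respects sums and products. ∎

An expression with sets of profiles in place of some components denotes the set of profiles of its normal forms, as those components range over terms with the given profiles. By Lemma 2, any one representative of each profile may be used.

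### 2.4 Almost Linear Second-Order ACGs

We write ACGs in rule notation. A *grammar* $\mathscr G$ has finitely many nonterminals $p$ (abstract atomic types), each with a type $\mathcal H(p)$. Some nonterminals of type $o$ are *initial*. It has finitely many rules (abstract constants)
$$p_0\leftarrow R(p_1,\dots,p_j),\qquad R\in\mathrm{AL}^{\mathcal H(p_1)\to\dots\to\mathcal H(p_j)\to\mathcal H(p_0)}.$$
Such a rule combines derivations $X_i$ from the $p_i$ into a *derivation* from $p_0$, which we read as the expression $RX_1\dots X_j$. The set $\mathcal S(p)$ of *substructures* consists of the normal forms of the derivations from $p$. The language $\mathcal O(\mathscr G)$ is the union of the $\mathcal S(p)$ for initial $p$.

The sets $\mathcal C(p)$ of *contexts* are generated as follows. If $p$ is initial, then $\lambda y^o.y\in\mathcal C(p)$. For a rule as above, $Q\in\mathcal C(p_0)$, and $S_l\in\mathcal S(p_l)$ for $l\neq i$,
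$$|\lambda x.Q(RS_1\dots S_{i-1}\,x\,S_{i+1}\dots S_j)|\in\mathcal C(p_i).$$
Substructures and contexts belong to $\mathrm{AL}$ by Lemma 1. By induction, $|QS|\in\mathcal O(\mathscr G)$ whenever $Q\in\mathcal C(p)$ and $S\in\mathcal S(p)$.

A grammar is *context-$k$-bounded* if all its contexts are $k$-bounded, and *substructure-$k$-bounded* if all its substructures are. For a finite set $\Omega$ of types, $\mathbb G(\Omega,n,k)$ is the class of grammars in which every $\mathcal H(p)$ is in $\Omega$, and every rule has $j\le n$ and a $k$-bounded $R$. As in [12], the parameters $\Omega,n,k$ are fixed from now on.

## 3 Extraction of Tables from Trees

An entry is *contained* in a tree $T$ if some substitution of trees for its ports turns it into a subtree of $T$. For a set $\mathbf D$ of trees, let $\mathrm{Ext}(\mathbf D)$ be the set of $k$-bounded terms for which some single $T\in\mathbf D$ contains all the entries.

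**Lemma 3.** *Let $X$ be a closed expression of type $o$ with $h$ ports, and let $\sigma=\sigma_X$. For each output $b$ of a component, $b\sigma^h=\sigma(b)\sigma^h$ is a subtree of $|X|$. In particular, every $k$-bounded component of $X$ is in $\mathrm{Ext}(\{|X|\})$.*

*Proof.* Let $b_0$ be the external port. Put a new unary constant $\sharp$ on top of every body at $b$ in the component. This changes the entry at $b$ to $\sharp\,\sigma(b)$ and leaves the others alone. The new expression is a λI-term, so $\sharp$ occurs in its normal form. By Lemma 1, iterated substitution starting from $b_0$ must therefore reach $b$. Erasing $\sharp$, we find that $b$ occurs in some $b_0\sigma^i$.

Hence $b\sigma^h$ is a subtree of $b_0\sigma^{i+h}=|X|$. As it has no ports, it equals $b\sigma^{h+1}=\sigma(b)\sigma^h$. ∎

The next lemma makes the learners efficient.

**Lemma 4.** *(i) For a fixed type $\alpha$, the members of $\mathrm{Ext}(\mathbf D)$ of type $\alpha$ can be listed in time polynomial in the total size of $\mathbf D$.*

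*(ii) Given $\mathscr G\in\mathbb G(\Omega,n,k)$ and a tree $T$, one can decide in polynomial time whether $T\in\mathcal O(\mathscr G)$.*

*Proof.* (i) Let $\alpha$ have $h$ ports and let $T\in\mathbf D$. A possible entry is specified by a node of $T$ and at most $kh$ pairwise incomparable nodes at or below it, labeled by inputs so that equally labeled nodes carry equal subtrees. There are polynomially many ways to choose one such entry for each output. Unfold each choice, abandoning it if bodies nest more than $h$ deep, and keep the result if it is a closed λI-term.

(ii) An *item* is a pair $(p,\theta)$, where $\theta$ maps the ports of $\mathcal H(p)$ to subtrees of $T$. For a rule $p_0\leftarrow R(p_1,\dots,p_j)$, infer $(p_0,\theta_0)$ from $(p_1,\theta_1),\dots,(p_j,\theta_j)$ if the combined map $\theta$ on the ports of $R$ satisfies $\theta(b)=\sigma_R(b)\theta$ at every output $b$. There are polynomially many items and inferences, so the provable items can be computed in polynomial time.

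Let $p$ be initial. A proof of $(p,b_0\mapsto T)$ is a derivation $X$ from $p$ together with a solution, in subtrees of $T$, of the equations $\theta(b)=\sigma_X(b)\theta$ and $\theta(b_0)=T$. Given such a solution, Lemma 1 yields $T=b_0\sigma_X^h\theta=|X|$, where $h$ is now the number of ports of $X$. Conversely, if $|X|=T$, then $\theta(b)=b\sigma_X^h$ is a solution by Lemma 3, since every port of $X$ is an output of a component. ∎

## 4 Distributional Learning with One Side Bounded

### 4.1 The Finite Kernel and Context Properties

Fix $m\ge1$ and a target $\mathscr G\in\mathbb G(\Omega,n,k)$ with nonempty language $L$. The sets $\mathcal S(p)$ and $\mathcal C(p)$ will always refer to this grammar. Put $\Pi_p=\mathrm{prof}(\mathcal S(p))$ and $\Xi_p=\mathrm{prof}(\mathcal C(p))$.

Say that $Q$ *accepts* $S$ if $|QS|\in L$. For sets $\mathbf S\subseteq\mathrm{AL}^\alpha$ and $\mathbf Q\subseteq\mathrm{AL}^{\alpha\to o}$, and sets $\Pi$ and $\Xi$ of profiles of these respective types, let
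$$\begin{aligned}\mathbf S^{[\Xi]}&=\{\,Q\in\mathrm{AL}^{\alpha\to o}\mid\mathrm{prof}(Q)\in\Xi,\ Q\text{ accepts every }S\in\mathbf S\,\},\\ \mathbf Q^{[\Pi]}&=\{\,S\in\mathrm{AL}^{\alpha}\mid\mathrm{prof}(S)\in\Pi,\ \text{every }Q\in\mathbf Q\text{ accepts }S\,\}.\end{aligned}$$

**Definition 3** ([12]).

(i) $\mathscr G$ has the *profile-sensitive $(k,m)$-finite kernel property*, $(k,m)$-$\mathrm{FKP}_{\mathrm{prof}}$, if it is context-$k$-bounded and each $p$ has a nonempty set $\mathbf S_p\subseteq\mathcal S(p)$ of at most $m$ terms, all $k$-bounded, with $\mathbf S_p^{[\Xi_p]}=\mathcal S(p)^{[\Xi_p]}$.

(ii) $\mathscr G$ has the *profile-sensitive $(k,m)$-finite context property*, $(k,m)$-$\mathrm{FCP}_{\mathrm{prof}}$, if it is substructure-$k$-bounded and each $p$ has a nonempty set $\mathbf Q_p\subseteq\mathcal C(p)$ of at most $m$ terms, all $k$-bounded, with $\mathbf Q_p^{[\Pi_p]}=\mathcal S(p)$.

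We call $\mathbf S_p$ or $\mathbf Q_p$ the *characterizing set* of $p$.

**Algorithm.** The learner keeps the set $\mathbf D$ of examples seen so far, and a subset $\mathbf D_0$ from which it builds nonterminals and rules. Each nonterminal $A$ has a type $\alpha\in\Omega$ and three associated sets $\Pi_A$, $\mathbf S_A$, $\mathbf Q_A$.

- *Primal.* $A=[\![\mathbf S,\Pi,\Xi]\!]$, where $\Pi$ is a set of profiles of type $\alpha$, $\Xi$ is a set of $k$-bounded profiles of type $\alpha\to o$, and $\mathbf S\subseteq\mathrm{Ext}(\mathbf D_0)$ has between $1$ and $m$ members, all with profiles in $\Pi$. We put
$$\Pi_A=\Pi,\qquad\Xi_A=\Xi,\qquad\mathbf S_A=\mathbf S,\qquad\mathbf Q_A=\mathbf S^{[\Xi]}.$$
The initial nonterminals are the $[\![\mathbf S,\{\tau\},\{\iota\}]\!]$ with $\mathbf S\subseteq L$.

- *Dual.* $A=[\![\mathbf Q,\pi]\!]$, where $\pi$ is a $k$-bounded profile of type $\alpha$, and $\mathbf Q\subseteq\mathrm{Ext}(\mathbf D_0)$ has between $1$ and $m$ members, all of type $\alpha\to o$. We put
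$$\Pi_A=\{\pi\},\qquad\mathbf S_A=\mathbf Q^{[\{\pi\}]},\qquad\mathbf Q_A=\mathbf Q.$$
The initial nonterminal is $[\![\{\lambda y.y\},\tau]\!]$.

A *candidate* is a well-typed rule $A_0\leftarrow R(A_1,\dots,A_j)$ with $j\le n$, $R\in\mathrm{Ext}(\mathbf D_0)$, and
$$R\,\Pi_{A_1}\dots\Pi_{A_j}\subseteq\Pi_{A_0}.\tag{3}$$
In the primal case we also require, for $i=1,\dots,j$,
$$\lambda x.\Xi_{A_0}(R\,\Pi_{A_1}\dots\Pi_{A_{i-1}}\,x\,\Pi_{A_{i+1}}\dots\Pi_{A_j})\subseteq\Xi_{A_i}.\tag{4}$$

A *test* for this candidate is a tuple $(Q,S_1,\dots,S_j)\in\mathbf Q_{A_0}\times\mathbf S_{A_1}\times\dots\times\mathbf S_{A_j}$. The candidate *passes* it if $Q$ accepts $RS_1\dots S_j$, and is *valid* if it passes all its tests. A test is *available* when all its members are in $\mathrm{Ext}(\mathbf D)$.

> **Data:** an enumeration $T_1,T_2,\dots$ of $L$, and a membership oracle for $L$.
>
> Start with $\mathbf D=\mathbf D_0=\varnothing$ and a grammar $\hat{\mathscr G}$ without rules. For $i=1,2,\dots$:
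>
> 1. Add $T_i$ to $\mathbf D$.
> 2. If $\mathbf D\not\subseteq\mathcal O(\hat{\mathscr G})$, set $\mathbf D_0:=\mathbf D$. We call this a *reset*.
> 3. Let $\hat{\mathscr G}$ have the nonterminals above and, as rules, the candidates that pass all their available tests. Output $\hat{\mathscr G}$.

The primal and dual versions are Algorithms 1 and 2 of [12]. In the notation used there, $\mathbf K$, $\mathbf B$ and $\mathbf F$ are the extracted terms of substructure, rule and context types. The primal learner takes $\mathbf K,\mathbf B$ from $\mathbf D_0$ and $\mathbf F$ from $\mathbf D$. The dual learner takes $\mathbf F,\mathbf B$ from $\mathbf D_0$ and $\mathbf K$ from $\mathbf D$.

### 4.2 Correctness of Both Learners

We assume that $\mathscr G$ has the $(k,m)$-$\mathrm{FKP}_{\mathrm{prof}}$ in the primal case and the $(k,m)$-$\mathrm{FCP}_{\mathrm{prof}}$ in the dual case. Let $\mathscr V(\mathbf D_0)$ be the grammar whose rules are the valid candidates. Every conjecture built on $\mathbf D_0$ includes these rules.

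**Lemma 5.** *$\mathcal O(\mathscr V(\mathbf D_0))\subseteq L$ for every $\mathbf D_0$.*

*Proof.* We show that every term derived from $A$ lies in $\mathbf Q_A^{[\Pi_A]}$. This suffices, because $\lambda y.y\in\mathbf Q_A$ for initial $A$. So let $A_0\leftarrow R(A_1,\dots,A_j)$ be valid, and let $N_i\in\mathbf Q_{A_i}^{[\Pi_{A_i}]}$ for $i=1,\dots,j$. By (3), the profile of $|RN_1\dots N_j|$ is in $\Pi_{A_0}$. It remains to show that each $Q\in\mathbf Q_{A_0}$ accepts this term.

In the dual case, $(Q,N_1,\dots,N_j)$ is itself a test. In the primal case, we show by induction on $i$ that $Q$ accepts $RN_1\dots N_iS_{i+1}\dots S_j$ for all choices of $S_l\in\mathbf S_{A_l}$. For $i=0$ this is validity. For $i>0$, consider
$$Q'=|\lambda x.Q(RN_1\dots N_{i-1}\,x\,S_{i+1}\dots S_j)|.$$
Its profile is in $\Xi_{A_i}$ by (4), and it accepts every member of $\mathbf S_{A_i}$ by the induction hypothesis. Hence $Q'\in\mathbf Q_{A_i}$, and so $Q'$ accepts $N_i$. ∎

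**Lemma 6.** *Let $\mathscr G$ have $u$ nonterminals and $v$ rules. There is a set $\mathbf E\subseteq L$ of at most $mu+v$ trees such that $\mathbf E\subseteq\mathbf D_0$ implies $L\subseteq\mathcal O(\mathscr V(\mathbf D_0))$.*

*Proof.* Call a rule or nonterminal *useful* if it occurs in a derivation from an initial nonterminal. For each useful rule, put into $\mathbf E$ the normal form of one such derivation that uses it. For each useful $p$ and each member of its characterizing set, add one tree $|QS|$ with $Q\in\mathcal C(p)$ and $S\in\mathcal S(p)$, where one of $Q,S$ is that member. Suppose $\mathbf E\subseteq\mathbf D_0$. By Lemma 3, $\mathrm{Ext}(\mathbf D_0)$ contains the terms of all useful rules and the characterizing sets of all useful nonterminals. It also contains $\lambda y.y$.

Take a derivation of a tree of $L$. Relabel each node, with nonterminal $p$ and derived term $N$, as follows.

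| | primal | dual |
|---|---|---|
| root | $[\![\mathbf S_p,\{\tau\},\{\iota\}]\!]$ | $[\![\{\lambda y.y\},\tau]\!]$ |
| other nodes | $[\![\mathbf S_p,\Pi_p,\Xi_p]\!]$ | $[\![\mathbf Q_p,\mathrm{prof}(N)]\!]$ |

These labels are nonterminals of the learner, since $\mathscr G$ is $k$-bounded on the relevant side, and the root label is initial. Each relabeled rule is a candidate: by Lemma 2, conditions (3) and (4) can be checked on substructures and contexts of $\mathscr G$, where they hold by the definitions of $\mathcal S$ and $\mathcal C$. At the root we use $\Pi_p=\{\tau\}$ and $\iota\in\Xi_p$.

Definition 3 gives two facts about the label $A$ of a node with nonterminal $p$.

- If the node is not the root, then $\mathbf S_A\subseteq\mathcal S(p)$.
- Every member of $\mathbf Q_A$ accepts every member of $\mathcal S(p)$. At the root this just says $\mathcal S(p)\subseteq L$.

Now let $(Q,S_1,\dots,S_j)$ be a test for a relabeled occurrence of $p_0\leftarrow R(p_1,\dots,p_j)$. By the first fact, $|RS_1\dots S_j|\in\mathcal S(p_0)$. By the second, $Q$ accepts it. So the relabeled derivation uses only valid candidates. ∎

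**Theorem 1** (Theorems 1 and 2 of [12]). *Let $\mathscr G\in\mathbb G(\Omega,n,k)$. If $\mathscr G$ has the $(k,m)$-$\mathrm{FKP}_{\mathrm{prof}}$, then, given any enumeration of $L=\mathcal O(\mathscr G)$ and a membership oracle for $L$, the conjectures of the primal learner are eventually constant and generate $L$. The same holds for the dual learner if $\mathscr G$ has the $(k,m)$-$\mathrm{FCP}_{\mathrm{prof}}$.*

*Proof.* Eventually $\mathbf E\subseteq\mathbf D$. If a reset occurs after that, then by Lemma 6 every later conjecture generates all of $L$, and there is no further reset. So from some point on there are no resets, and the finite set of candidates is fixed.

Every test eventually becomes available. In the primal case its substructures are already in $\mathrm{Ext}(\mathbf D_0)$. Its context $Q$ is $k$-bounded and accepts some $S\in\mathbf S_{A_0}$, so by Lemma 3 it is extracted once the example $|QS|$ appears. In the dual case its context is already in $\mathrm{Ext}(\mathbf D_0)$. Each $S_i$ is $k$-bounded and accepted by some $Q_i\in\mathbf Q_{A_i}$, so it is extracted once $|Q_iS_i|$ appears.

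Each invalid candidate is therefore eventually discarded for good, and the conjectures become constantly $\mathscr V(\mathbf D_0)$. This grammar generates every member of $L$, since no more resets occur. By Lemma 5 it generates nothing else. ∎

The efficiency claims of [12] follow as well. Only finitely many types are involved, so by Lemma 2 there is a constant number of relevant profiles, and (3) and (4) are decided by a fixed finite lookup from $\mathrm{prof}(R)$ and the profile sets. By Lemma 4(i), the nonterminals, candidates and available tests are polynomial in number. They are found and checked with polynomially many queries. Each query is the normal form of an expression with a bounded number of ports, so Lemma 1 computes it in polynomial time. Step 2 is polynomial by Lemma 4(ii). Thus, for fixed $\Delta,\Omega,n,k,m$, each update takes time polynomial in the total size of $\mathbf D$.

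As for data, the at most $mu+v$ examples of Lemma 6, once in $\mathbf D_0$, supply all the rules needed to generate $L$. The proof of Theorem 1 shows that each of the polynomially many invalid candidates is removed by one suitable example in the primal case, and by at most $n$ in the dual case.

## Appendix: The Two Definitions of AL

A closed λI-term is *almost linear* if every bound variable of non-atomic type occurs exactly once. We show that a closed normal term is in $\mathrm{AL}^\alpha$ if and only if it β-expands to an almost linear term. This is Lemma 1 of [12], and Kanazawa [10] proves a closely related result for almost affine terms. Nothing above depends on it. The placement of shared subterms below is the one familiar from static single assignment form [1].

An almost linear term becomes an expression when its constants are η-expanded. Its normal form is therefore in $\mathrm{AL}$ by our Lemma 1.

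Conversely, let $M\in\mathrm{AL}^\alpha$, and let $b_0$ be the target of $\alpha$. Draw an edge from each output $b$ to the inputs in $\sigma_M(b)$, and from each input $a$ to the outputs at which the arguments of $y_a$ have their bodies. Paths from $b_0$ trace the branches of $M$, so the graph is acyclic and every port is reachable. An output *dominates* a port if it lies on every path from $b_0$ to that port. For an input $a$, let $d(a)$ be the last output that dominates it.

Write $\mathsf{let}\ x=Y\ \mathsf{in}\ Z$ for $(\lambda x^o.Z)Y$, and define
$$\begin{aligned}Z_b&=\mathsf{let}\ x_{a_1}=Y_{a_1}\ \mathsf{in}\ \cdots\ \mathsf{let}\ x_{a_r}=Y_{a_r}\ \mathsf{in}\ \sigma_M(b)[a:=x_a\text{ for all }a],\\ Y_a&=y_a(\lambda\vec y_1.Z_{b_1})\dots(\lambda\vec y_l.Z_{b_l}).\end{aligned}$$
Here $a_1,\dots,a_r$ are the inputs with $d(a_i)=b$, each listed after those reachable from it. The $b_i$ are the successors of $a$, and the binders are as in $M$. Every output other than $b_0$ has exactly one incoming edge. So in $\lambda\vec y.Z_{b_0}$ each $Y_a$ and each $Z_b$ is written exactly once, and $Z_b$ contains $Z_{b'}$ just when $b$ dominates $b'$.

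All variables are in scope. Since $M$ is closed, the output at which $y_a$ is bound dominates $a$, and hence $d(a)$. If $a$ occurs in $\sigma_M(b)$, then $d(a)$ dominates $b$. Either $b=d(a)$, or $Z_b$ lies in some $Y_{a'}$ with $d(a')=d(a)$. In the latter case $a$ is reachable from $a'$, so $x_a$ is bound first.

Each $y_a$ occurs exactly once and each $x_a$ at least once, so the term is almost linear. Contracting the $\mathsf{let}$s unfolds the table and gives $M$.
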